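# A Short Proof of the Projection Theorem for the k-Partition Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fairbrother and Letchford proved that the node-and-edge polytope of the *k-partition problem* is a projection of a face of the edge-only polytope of an augmented graph. We prove this theorem, for every graph and every $k \ge 2$, by a chain of three equalities that starts from the definitions. The auxiliary lemma of the original proof is not needed, and the chain remains valid with fewer than $k$ added nodes, where that lemma fails. We also replace the proofs of their two facet theorems by a single short argument. This reveals one degenerate case that must be excluded from the theorem on projected clique inequalities.

**Keywords:** graph partitioning; polyhedral combinatorics; projection; facets.

## 1 Introduction

An instance of the *k-partition problem* (k-PP) consists of an edge-weighted graph $G=(V,E)$ and an integer $k \ge 2$. One seeks a partition of $V$ into at most $k$ clusters that minimises the total weight of the edges inside clusters. Chopra & Rao [1] gave two 0-1 formulations. The 'node-and-edge' formulation records which cluster each node belongs to and which edges lie inside clusters. The 'edge-only' formulation records just the latter.

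The main theorem of Fairbrother & Letchford [4] links the two. If $k$ dummy nodes are added to $G$, then the node-and-edge polytope of $G$ is obtained from a face of the edge-only polytope of the larger graph by deleting coordinates.

We give a simpler proof of that theorem. The original proof is already brief, and ours uses the same correspondence between dummy nodes and clusters, so the saving is a modest one. We dispense with its lemma on the number and contents of the clusters, and we obtain both inclusions between the polytopes at once. Since the argument uses less, it also shows that $k-1$ dummy nodes suffice, up to affine isomorphism.

The longer arguments in [4] are those for its two facet theorems, the second of which is partly a sketch. Here the saving is greater: both follow from one criterion with a short, complete proof. The first needs a degenerate exception, which we identify exactly.

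Section 2 recalls the polytopes and the earlier work. Section 3 proves the projection theorem, Section 4 treats the facet theorems, and Section 5 closes with some remarks.

Graphs are finite and simple, and $k \ge 2$ throughout. We write $[k]$ for $\{1,\dots,k\}$, and $\mathbf 1(\cdot)$ for the 0-1 indicator of a statement. A *labelling* of a graph is any map from its nodes to $[k]$. The nodes with label $c$ form *cluster* $c$, which may be empty. For a clique $T\subseteq V$, we put $x_c(T)=\sum_{v\in T}x_{vc}$ and $y(T)=\sum_{\{u,v\}\subseteq T}y_{uv}$.

## 2 Literature Review

Subsection 2.1 defines the polytopes, Subsection 2.2 discusses dummy nodes, and Subsection 2.3 lists the inequalities studied in Section 4.

### 2.1 The two formulations

The node-and-edge formulation of Chopra & Rao [1] has binary variables $x_{vc}$ and $y_{uv}$, subject to

$$\sum_{c=1}^k x_{vc}=1 \qquad (v\in V), \tag{1}$$

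$$x_{uc}+x_{vc}-1\;\le\; y_{uv}\;\le\; 1-|x_{uc}-x_{vc}| \qquad (\{u,v\}\in E,\ c\in[k]). \tag{2}$$

By (1), $x$ encodes a labelling $f$, and (2) then determines $y$. The feasible solutions are therefore the pairs $(x^f,y^f)$ given by

$$x^f_{vc}=\mathbf 1\big(f(v)=c\big),\qquad y^f_{uv}=\mathbf 1\big(f(u)=f(v)\big).$$

The node-and-edge polytope and its projection into $y$-space are

$$P^{xy}(G,k)=\operatorname{conv}\{(x^f,y^f)\},\qquad P^y(G,k)=\operatorname{conv}\{y^f\},$$

where $f$ runs over all labellings of $G$. The notation is that of [4]. When $G$ is complete, $P^y(G,k)$ is the polytope of the edge-only formulation in [1].

### 2.2 Dummy nodes

Representing labels by extra nodes is an established device. For two labels, a single extra node gives De Simone's equivalence between cut polytopes and Boolean quadric polytopes [3]. Kappes *et al.* [7, Section 3.2] use one extra node per label to turn Potts models into multicut problems, with side constraints that attach each original node to exactly one extra node.

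Fairbrother & Letchford [4] use the same graph as Kappes *et al.* They first show by counting that each extreme point of the relevant face has exactly $k$ clusters, with one dummy node in each (their Lemma 3). They then name the clusters after the dummy nodes and match the coordinates. The reverse inclusion is left implicit. We know of no later simplification.

We rely instead on the fact that permuting the labels does not change $y^f$. This symmetry is well known, and is commonly used to fix variables in partitioning problems (e.g., [5, 6]).

### 2.3 Inequalities on cliques

Two families of inequalities for $P^{xy}(G,k)$ are derived by projection in [4], from inequalities in [1] and [8] respectively. In both, $T$ is a clique of $G$.

- *Projected clique* inequalities:

$$y(T)+\sum_{c\in S}x_c(T)\;\ge\;\binom{t+1}{2}r+\binom t2(k-r), \tag{3}$$

  where $S\subseteq[k]$ and $|T|+|S|=tk+r$, for integers $t\ge1$ and $0<r<k$.

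- *Weighted clique* inequalities:

$$y(T)\;\ge\;\alpha\,x_c(T)-\binom{\alpha+1}{2}, \tag{4}$$

  where $|T|\ge3$, $c\in[k]$, and $\alpha$ is an integer with $1\le\alpha\le|T|-2$.

Theorems 2 and 3 of [4] concern when these define facets. Each has its own exchange argument, and the first refers the cases $S=\emptyset$ and $S=[k]$ to the clique inequalities of [1].

## 3 The Projection Results

We prove the theorem in Subsection 3.1, and apply the same proof to smaller augmented graphs in Subsection 3.2.

### 3.1 From $P^y(G^k,k)$ to $P^{xy}(G,k)$

**Definition 1** *For $j\in[k]$, the graph $G^j$ is formed from $G$ by adding "dummy" nodes $d_1,\dots,d_j$, adjacent to one another and to all of $V$. The set of edges between two dummy nodes is denoted by $F$.*

**Theorem 1 (Fairbrother & Letchford [4, Theorem 1])** *For any graph $G$ and any $k\ge2$, let $Q$ be the face of $P^y(G^k,k)$ on which $y_e=0$ for all $e\in F$. Deleting the coordinates in $F$, and renaming each $y_{vd_c}$ as $x_{vc}$, turns $Q$ into $P^{xy}(G,k)$.*

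**Proof.** With $f$ running over the labellings of $G^k$, and the coordinates in $F$ written last,

$$
\begin{aligned}
Q&=\operatorname{conv}\{y^f: f(d_1),\dots,f(d_k)\text{ are distinct}\}\\
 &=\operatorname{conv}\{y^f: f(d_1)=1,\dots,f(d_k)=k\}\\
 &=P^{xy}(G,k)\times\{0\}.
\end{aligned}
$$

The first equality holds because a convex combination of non-negative vectors vanishes on $F$ exactly when every vector used does. The second holds because permuting the labels leaves $y^f$ unchanged. The third holds because the remaining labellings are arbitrary on $V$ and satisfy $y^f_{vd_c}=\mathbf 1(f(v)=c)=x^f_{vc}$. $\square$

In particular, a valid inequality for $P^y(G^k,k)$ becomes valid for $P^{xy}(G,k)$ once its terms in $F$ are dropped and its variables renamed. As in [4], we call the result a *projected* inequality.

### 3.2 Fewer dummy nodes

The proof does not use the fact that every cluster contains a dummy node. That fact is false when there are fewer than $k$ dummy nodes, but the proof still applies.

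**Proposition 1** *For any $j\in[k]$, the operations in Theorem 1 turn $P^y(G^j,k)$ into the projection of $P^{xy}(G,k)$ that omits the variables $x_{vc}$ with $c>j$.*

**Proof.** Use the same chain, with the dummy nodes $d_1,\dots,d_j$. The second equality persists because any $j$ distinct labels can be sent to $1,\dots,j$ by a permutation of $[k]$. In the third, only the coordinates $x^f_{vc}$ with $c\le j$ appear. $\square$

**Corollary 1** *$P^{xy}(G,k)$ is affinely isomorphic to a face of $P^y(G^{k-1},k)$.*

**Proof.** Take $j=k-1$. The equations (1) recover the omitted variables $x_{vk}$. $\square$

For $k=2$, the set $F$ in Corollary 1 is empty, and the face is the whole polytope. Up to an affine change of variables, this case is De Simone's theorem [3].

## 4 The Projected Inequalities

Subsection 4.1 gives one facet criterion, and Subsection 4.2 specialises it to (3) and (4).

### 4.1 A single facet criterion

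Let $T$ be a clique and let $a_1,\dots,a_k$ be non-negative integers. Consider the inequality

$$\sigma(x,y):=y(T)-\sum_{c=1}^k a_c\,x_c(T)+\sum_{c=1}^k\binom{a_c+1}{2}\;\ge\;0. \tag{5}$$

Every labelling satisfies $y(T)=\sum_c\binom{x_c(T)}{2}$, and hence

$$\sigma=\frac12\sum_{c=1}^k\big(x_c(T)-a_c\big)\big(x_c(T)-a_c-1\big).$$

A product of two consecutive integers is non-negative, so (5) is valid for $P^{xy}(G,k)$. Equality holds exactly when each cluster $c$ contains $a_c$ or $a_c+1$ nodes of $T$. Following [4], we call such labellings *roots*.

This way of proving validity is classical, and we do not claim the inequalities as new. They are of the same type as Padberg's clique inequalities [9] and the hypermetric inequalities in [2], whose projections are mentioned in [4]. Writing them in the form (5) lets one proof serve for all $a$.

**Theorem 2** *Let $T$ be a clique with $|T|\ge2$, let $a_1,\dots,a_k$ be non-negative integers, and put $r=|T|-\sum_c a_c$. Then (5) defines a facet of $P^{xy}(G,k)$ if and only if both of the following hold:*

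*(i) $0<r<k$;*

*(ii) $|T|=2$, or $1\le a_c\le|T|-2$ for some $c$.*

**Proof.** This is given in Appendix A. $\square$

### 4.2 Weighted and projected clique inequalities

The next two corollaries correspond to Theorems 3 and 2 of [4], respectively.

**Corollary 2** *A weighted clique inequality (4) defines a facet of $P^{xy}(G,k)$ if and only if $k\ge3$ and $|T|-k<\alpha\le|T|-2$.*

**Proof.** Take $a_c=\alpha$, and let the other entries of $a$ be zero. Then (ii) holds and $r=|T|-\alpha\ge2$. So (i) amounts to $|T|-\alpha<k$, which forces $k\ge3$. $\square$

**Corollary 3** *A projected clique inequality (3) defines a facet of $P^{xy}(G,k)$, except precisely when $S=[k]$, $|T|<k$ and $|T|\ne2$.*

**Proof.** Take $a_c=t-\mathbf 1(c\in S)$. Then $\sum_c a_c=|T|-r$, so (i) holds. On the polytope, the equations (1) give

$$\sigma=y(T)+\sum_{c\in S}x_c(T)-t\big(|T|+|S|\big)+k\binom{t+1}{2}
=y(T)+\sum_{c\in S}x_c(T)-tr-k\binom t2,$$

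which is the slack of (3).

If $|T|=1$, then $a=0$ and $\sigma$ vanishes identically. If $|T|=2$, then (ii) holds. If $|T|\ge3$, no entry of $a$ can reach $|T|-1$, since the entries sum to at most $|T|-1$ and differ by at most one. In this case (ii) holds exactly when $a\ne0$.

Thus (3) fails to define a facet exactly when $a=0$ and $|T|\ne2$. Finally, $a=0$ means that $S=[k]$ and $t=1$, that is, $S=[k]$ and $|T|<k$. $\square$

The exception is not stated in [4]. It is degenerate, since (3) then reduces to $y(T)\ge0$, and it does not affect the inequalities with $1\le|S|<k$ that were new in that paper.

## 5 Concluding Remarks

The projection theorem needs only the non-negativity of the edge variables and their invariance under permutations of the labels. The two facet theorems are instances of one statement about labellings with nearly prescribed cluster sizes.

Fairbrother and Letchford ask whether a facet-defining inequality for $P^y(G^k,k)$ must project to one for $P^{xy}(G,k)$. The exception in Corollary 3 shows that it need not. Let $k=4$, let $G$ be complete on four nodes, and let $C$ consist of a triangle $T$ of $G$ and the four dummy nodes. By Corollary 3 with $S=\emptyset$, the inequality $y(C)\ge3$ defines a facet of $P^{xy}(G^4,4)$. As it involves only $y$, it also defines a facet of $P^y(G^4,4)$. Its projection is equivalent to $y(T)\ge0$, which defines no facet of $P^{xy}(G,4)$. We leave open the problem of characterising the facets that do survive projection.

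## References

[1] S. Chopra & M.R. Rao (1993) The partition problem. *Math. Program.*, 59, 87–115.

[2] S. Chopra & M.R. Rao (1995) Facets of the k-partition polytope. *Discr. Appl. Math.*, 61, 27–48.

[3] C. De Simone (1990) The cut polytope and the Boolean quadric polytope. *Discr. Math.*, 79, 71–75.

[4] J. Fairbrother & A.N. Letchford (2017) Projection results for the k-partition problem. *Discr. Optim.*, 26, 97–111. (Statements and numbering are cited from the manuscript version.)

[5] J. Fairbrother, A.N. Letchford & K. Briggs (2017) A two-level graph partitioning problem arising in mobile wireless communications. arXiv:1705.08773.

[6] V. Kaibel, M. Peinhardt & M.E. Pfetsch (2011) Orbitopal fixing. *Discr. Optim.*, 8, 595–610.

[7] J.H. Kappes, M. Speth, G. Reinelt & C. Schnörr (2013) Higher-order segmentation via multicuts. arXiv:1305.6387.

[8] M. Oosten, J.H.G.C. Rutten & F.C.R. Spieksma (2001) The clique partitioning problem: facets and patching facets. *Networks*, 38, 209–226.

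[9] M. Padberg (1989) The Boolean quadric polytope: some characteristics, facets and relatives. *Math. Program.*, 45, 139–172.

## A Proof of Theorem 2

Write $P=P^{xy}(G,k)$. We use the standard test for facets: if the face $\sigma=0$ is non-empty and proper, then it is a facet exactly when every affine function

$$g=\gamma+\sum_{v\in V}\sum_{c=1}^k\lambda_{vc}x_{vc}+\sum_{\{u,v\}\in E}\beta_{uv}y_{uv}$$

that vanishes on the roots agrees on $P$ with a multiple of $\sigma$. We set $\beta_{uv}=0$ for non-edges.

The coefficients $\beta_{uv}$ are determined by the values of $g$ on $P$. Indeed, fix all labels except those of $u$ and $v$, and let $g_{ij}$ be the value of $g$ when these two labels are $i$ and $j$. Then $g_{11}+g_{22}-g_{12}-g_{21}=2\beta_{uv}$. In particular, $\sigma$ does not vanish identically on $P$.

*Sufficiency.* Assume (i) and (ii). Roots exist by (i). Let $g$ vanish on all of them.

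Fix a node $u$ and labels $c\ne c'$. There is a labelling of $V\setminus\{u\}$, with clusters $W_1,\dots,W_k$, that becomes a root whichever of $c$ and $c'$ is given to $u$. If $u\notin T$, restrict any root. If $u\in T$, put $a_i$ nodes of $T\setminus\{u\}$ into each $W_i$, and put the remaining $r-1\le k-2$ of them into distinct clusters other than $W_c$ and $W_{c'}$. In either case, the nodes outside $T$ may be placed freely, and those of $T\setminus\{u\}$ may be permuted freely. Comparing the two roots gives

$$\lambda_{uc}-\lambda_{uc'}+\sum_{v\in W_c}\beta_{uv}-\sum_{v\in W_{c'}}\beta_{uv}=0. \tag{6}$$

We apply this equation three times. The equation and its first application are taken from [4, Appendix A].

1. Let $v\notin T$ and $u\ne v$. Placing $v$ first in $W_c$ and then in $W_{c'}$ gives $2\beta_{uv}=0$. So $\beta$ vanishes on every edge not contained in $T$.

2. Let $u,v,w$ be distinct nodes of $T$, and choose $c$ as in (ii). Then $W_c$ contains some, but not all, of $T\setminus\{u\}$, so we may arrange that $v\in W_c$ and $w\notin W_c$. Swapping $v$ and $w$ changes the left side of (6) by $\beta_{uw}-\beta_{uv}$, or by twice this amount if $w\in W_{c'}$. Hence $\beta_{uv}=\beta_{uw}$, and $\beta$ takes a single value $\mu$ on the edges of $T$. This last conclusion is trivial when $|T|=2$.

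3. The function $g-\mu\sigma$ vanishes on the roots and has no $y$ terms. Applied to it, (6) says that the coefficient of $x_{uc}$ is independent of $c$, for every node $u$. By (1), the function is constant on $P$. It vanishes at a root, so $g=\mu\sigma$ on $P$.

*Necessity.* If there are no roots, the face is empty and is not a facet. Otherwise $0\le r\le k$, since $r$ is the number of clusters $c$ in a root that contain $a_c+1$ nodes of $T$.

If $r\in\{0,k\}$, then $x_1(T)$ takes a single value $b$ on the roots. The function $x_1(T)-b$ has no $y$ terms and is not identically zero on $P$, so it is not a multiple of $\sigma$ there.

If (i) holds and (ii) fails, then $|T|\ge3$, and either $a=0$ or $a_c=|T|-1$ for some $c$. Choose distinct $u,v\in T$. In the first case $y_{uv}$ vanishes on the roots, and in the second $y_{uv}-x_{uc}-x_{vc}+1$ does. Neither function has equal coefficients on all edges of $T$, so neither is a multiple of $\sigma$ on $P$. $\square$
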